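\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pat}[1]{\mathsf{#1}}

\title{Optimal dilution patterns of a photobioreactor\\ under sinusoidal daylight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the daily biomass production of a nutrient-replete photobioreactor with Beer--Lambert light attenuation, operated periodically with a bounded dilution rate. When daylight is replaced by a step function, the optimal control is known to follow one of three patterns. We obtain the classification for sinusoidal daylight. If growth is a concave, strictly increasing function of light and the culture can survive, the optimal control is unique and follows one of ten patterns, with at most five switches per day. Nine patterns remain when daylight lasts at most sixteen hours. Both lists are sharp: each of the nine is optimal for some parameters of the Monod model with twelve hours of squared-sine light, and the tenth occurs when there is no night. With Haldane photoinhibition and squared-sine light, there are at most seven switches, provided that a dilute culture can grow and that growth at the noon intensity exceeds respiration.

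\medskip\noindent\textbf{Key-words:} Optimal control; Periodic systems; Singular arcs; Microalgae
\end{abstract}

\section{Introduction}

Outdoor cultures of microalgae receive their energy from the sun. A thin culture lets light go to waste, while a dense one loses biomass through respiration in its dark layers. The best density therefore changes over the day, and the dilution rate can track it only in part.

Grognard, Akhmetzhanov, Masci and Bernard \cite{GAMB} wrote this as a periodic optimal control problem, with Beer--Lambert attenuation and a squared-sine light. They considered that light analytically intractable and replaced it by a step function. After also simplifying the growth term, they found three forms of solution: constant, bang-bang and bang-singular-bang. This classification was extended to general bounded, increasing, strictly concave growth terms in \cite[Theorem 1]{GAB}, still with step light. Uniqueness is announced there without details. For related models, continuously varying light has been studied through numerical optimization \cite{MMB}, and through the maximum principle combined with simulations \cite{BMMS}. We know of no classification of the optimal controls for such light.

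Our objective is to give one for the reduced model of \cite{GAMB} as it stands before these two simplifications. We allow any concave, strictly increasing light response under which the culture survives, and any daylight shaped as a truncated sinusoid. Exactly ten patterns occur in this class, and exactly nine with the growth law and the light of \cite{GAMB}. The step approximation thus misses six of these nine. In particular, the optimal control can have two singular phases, it can avoid maximal dilution altogether, and it can be non-constant without the reactor ever being closed.

The approach rests on the idea of \emph{blocked intervals}, which comes from investment and fishery models \cite{Arrow,Clark}: an optimal trajectory leaves a moving singular path around the times at which it cannot follow it. We prove a periodic form of this idea that needs no concavity and also yields the three step-light patterns. The main work is then to count the blocked intervals that sunlight can create, and to decide which of the resulting patterns really occur.

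Section 2 presents the model. Section 3 derives the lists of patterns, as well as a bound for a photoinhibited strain. Section 4 is a bifurcation analysis which proves that the lists of nine and ten patterns cannot be shortened.

\section{A photobioreactor model with sinusoidal light}

As in \cite[Section 2]{GAMB}, the substrate is supplied in excess. We measure the biomass by the optical depth $x$ of the culture, that is, the product of concentration, depth and attenuation coefficient. The light at optical depth $z$ is $I(t)e^{-z}$, where $I$ is the incident light, so that
\begin{equation}\label{model}
\dot x=F(t,x)-ux,\qquad F=f-rx,\qquad f(t,x)=\int_0^x\mu\big(I(t)e^{-z}\big)\,dz .
\end{equation}
Here $\mu$ is the light response, $r>0$ the respiration rate and $u\in[0,D]$ the dilution rate, with $D>0$. The Monod law $\mu(\ell)=\nu\ell/(K+\ell)$ gives
\[
f(t,x)=\nu\ln\frac{K+I(t)}{K+I(t)e^{-x}},
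\]
which is the reduced model of \cite{GAMB}. We always assume the following.

\begin{itemize}
\item[(H)] The light $I$ is $T$-periodic and piecewise $C^1$, possibly with jumps, and takes values in $[0,\bar I]$. The function $\mu\ge0$ is continuous on $[0,\bar I]$, $\mu(0)=0$, and $\mu(\ell)-r$ has the sign of $\ell-I_c$ for some $I_c\in(0,\bar I)$.
\end{itemize}

We call the light \emph{sinusoidal} if, for some $\bar T\in(0,T]$ and $\theta\in(0,\pi]$,
\begin{equation}\label{light}
I(t)=\bar I\,\frac{\cos\big(\omega(t-\bar T/2)\big)-\cos\theta}{1-\cos\theta}\quad\text{on }[0,\bar T],\qquad \omega=\frac{2\theta}{\bar T},
\end{equation}
and $I=0$ on $[\bar T,T]$. The case $\theta=\pi$ is the squared sine $\bar I\sin^2(\pi t/\bar T)$, proposed in \cite{GAMB} with $\bar T=T/2$. The case $\theta=\pi/2$ is the half sine. The case $\omega=2\pi/T$ is the astronomical law for the sine of the solar elevation.

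\section{Productivity optimization}

Over measurable controls and nonnegative solutions of (\ref{model}), we consider
\begin{equation}\label{OCP}
\max_{u(t)\in[0,D]}\ \int_0^Tu(t)x(t)\,dt\qquad\text{with}\qquad x(T)=x(0),
\end{equation}
where $x(0)$ is free. Controls and states are extended periodically.

\subsection{Productivity optimization at a frozen light level}

Let $P=\{t:I(t)>I_c\}$. Set $\xi(t)=\ln(I(t)/I_c)$ on $P$ and $\xi(t)=0$ elsewhere. Since $F_x=\mu(Ie^{-x})-r$,
\begin{equation}\label{sign}
F_x(t,x)\text{ has the sign of }\xi(t)-x\qquad(x>0).
\end{equation}
Net production is therefore largest at $x=\xi(t)$, where growth at the bottom of the reactor balances respiration. This is the known compensation condition \cite{Masci,BL}. We have
\[
\max_{x\ge0}F(t,x)=\Phi(\xi(t)),\qquad \Phi(\xi)=\int_0^\xi\big(\mu(I_ce^s)-r\big)\,ds .
\]
If $\mu$ is increasing, so is $\Phi(\xi)/\xi$. On $P$, the dilution that would keep $x=\xi$ is
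\begin{equation}\label{usigma}
u_\sigma=\frac{\Phi(\xi)-\dot\xi}{\xi}.
\end{equation}

\subsection{Productivity optimization under varying light}

\subsubsection{Parameter constraints}

From now on we assume that a dilute culture grows in a closed reactor:
\begin{equation}\label{viable}
\int_0^T\mu(I(t))\,dt>rT .
\end{equation}
If $\mu$ is strictly increasing, this is necessary for a positive periodic solution to exist, because $f/x<\mu(I)$ whenever $I>0$.

Since $f/x\to0$ uniformly as $x\to\infty$, the periodic solutions are uniformly bounded. A maximizing sequence thus has a subsequence along which $x$ converges uniformly and $u$ weakly. The problem is affine in $u$, so the limit is optimal. For a small constant $u>0$, the period map has slope larger than $1$ at $0$ and decreases large values of $x$, so it has a positive fixed point. Every optimal solution therefore has $x>0$ and $u\not\equiv0$.

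\subsubsection{Maximum principle}

Let $(x,u)$ be optimal and $H=\lambda(F-ux)+\lambda_0ux$. The periodic maximum principle \cite{Gilbert} provides $\lambda_0\in\{0,1\}$ and an absolutely continuous $T$-periodic $\lambda$, not both zero, such that $\dot\lambda=-H_x$ and $u(t)$ maximizes $H$ almost everywhere.

If $\lambda_0=0$, then $\dot\lambda=-\lambda(F_x-u)$ and $\lambda$ has a constant sign. Hence $u\equiv D$ and $\int_0^T(F_x-u)\,dt=0$. If $\lambda_0=1$, we put $p=1-\lambda$. Then $u=0$ where $p<0$, $u=D$ where $p>0$, and
\begin{equation}\label{adj}
\dot\lambda=-\lambda F_x-pu,\qquad pu\ge0 .
\end{equation}
With $E(t)=\exp\int_0^t(F_x-u)$ and $q=\lambda x$, this gives
\begin{equation}\label{ident}
(E\lambda)'=-uE,\qquad (Ep)'=EF_x,\qquad \dot q=\lambda(f-xf_x)-ux .
\end{equation}

\begin{lemma}\label{unique}
If $\mu$ is strictly increasing, then $\lambda_0=1$, $\lambda>0$, and the solution of (\ref{OCP}) is unique. Moreover,
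\begin{equation}\label{apriori}
\int_s^tF_x\le\frac rD\qquad\text{whenever }s<t\text{ and }\lambda(s)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $F$ is concave in $x$, strictly so when $I>0$. Hence $\int_0^T(F_x-u)<\int_0^T\dot x/x=0$, so $\lambda_0=1$ and $E(T)<1$. By (\ref{ident}), $(1-E(T))E(t)\lambda(t)=\int_t^{t+T}uE>0$.

Uniqueness follows from the classical Arrow--Mangasarian argument. For any admissible $(\tilde x,\tilde u)$, integrating $(\lambda\tilde x)'$ and $(\lambda x)'$ over a period gives
\[
\int_0^T(\tilde u\tilde x-ux)=\int_0^T\lambda\big[F(t,\tilde x)-F(t,x)-F_x(t,x)(\tilde x-x)\big]+\int_0^Tp(\tilde u-u)\tilde x .
\]
Both integrands on the right are nonpositive. If $(\tilde x,\tilde u)$ is optimal, the first one forces $\tilde x=x$, hence $\tilde u=u$, where $I>0$. Where $I=0$ we have $(Ep)'=-rE$, so $p\ne0$ almost everywhere and the second one forces $\tilde u=u$.

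Where $\lambda<1$, we have $\dot\lambda\le(r+D)\lambda-D$. Periodicity therefore requires $\lambda\ge D/(r+D)$. By (\ref{adj}), $\int_s^tF_x\le\ln(\lambda(s)/\lambda(t))\le\ln(1+r/D)$.
\end{proof}

\subsubsection{From the light to the control}

A \emph{phase} of a solution is a maximal time interval of positive length of one of three types:
\begin{itemize}
\item $\pat C$: closed reactor, $u=0$;
\item $\pat S$: singular arc, $x=\xi$ and $u=u_\sigma\in(0,D)$ almost everywhere;
\item $\pat M$: maximal harvesting, $u=D$.
\end{itemize}
If a period consists of finitely many phases, their letters form a cyclic word, the \emph{pattern} of the solution.

Suppose that, within a period and up to finitely many points, $P$ is a finite union of disjoint open intervals, called \emph{windows}. We require that on each of them $\xi$ is continuous and one of the following holds almost everywhere:
\[
u_\sigma<0\ \ (\text{type }\pat C),\qquad 0<u_\sigma<D\ \ (\text{type }\pat S),\qquad u_\sigma>D\ \ (\text{type }\pat M).
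\]
An upward jump of $\xi$ counts as a one-point window of type $\pat C$, and a downward jump as one of type $\pat M$. The cyclic word formed by the windows is the \emph{light word}. It can be read from the data without solving any differential equation.

\begin{proposition}\label{subword}
Assume (H), (\ref{viable}) and that the light word is defined. Then every optimal control other than $u\equiv D$ has finitely many phases per period. Its pattern is obtained by deleting letters from the light word, and each phase meets the window to which it corresponds.
\end{proposition}

\begin{proof}
Here $\lambda_0=1$, and $p$ vanishes somewhere because $u\not\equiv0$ and $u\not\equiv D$. Let $w=\xi-x$. On $P$, between jumps, $\dot w=(u-u_\sigma)\xi+kw$, where $kw=F(t,\xi)-F(t,x)-uw$ and $k$ is bounded. With $A=\exp(-\int k)$, and by (\ref{sign}) and (\ref{ident}),
\begin{equation}\label{two}
(Aw)'=A\,\xi\,(u-u_\sigma),\qquad \operatorname{sign}(Ep)'=\operatorname{sign}w .
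\end{equation}

Consider a component of $\{p>0\}$. As $Ep$ vanishes at its ends, it contains continuity points $t_1<t_2$ of $\xi$ with $w(t_1)>0>w(t_2)$. Let $c$ be the supremum of the continuity points $t<t_2$ with $w(t)\ge0$. Either $\xi$ jumps downward at $c$, or $w(c)=0$, $c\in P$ and $w<0$ just after $c$. In the latter case (\ref{two}) shows that $u_\sigma>D$ on a set of positive measure in every right neighbourhood of $c$. In both cases the component meets an $\pat M$ window.

On an open $\pat M$ window, $Aw$ is strictly decreasing whatever the control. So $Ep$ first increases and then decreases there, either part being possibly empty. The window thus meets at most one component of $\{p>0\}$.

Reversing the signs, each component of $\{p<0\}$ meets a $\pat C$ window, and each $\pat C$ window meets at most one such component. Hence $\{p=0\}$ consists of finitely many points and intervals per period. On these intervals $x=\xi$ and $u_\sigma=u\in[0,D]$, so almost all their points lie in $\pat S$ windows.

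Now mark in each phase a time that lies in a window of the same type. Consecutive phases have different types and windows are intervals, so no window is marked twice. The marked windows spell the pattern.
\end{proof}

When $I$ is continuous, and $C^1$ on $P$, the proof gives a fact that we use in Section 4. Each $\pat M$ or $\pat C$ phase of a non-constant optimal control contains a \emph{crossing time} $c\in P$, at which
\begin{equation}\label{cross}
x(c)=\xi(c),\qquad
\begin{cases}u_\sigma(c)\ge D,\ \lambda(c)<1&\text{for }\pat M,\\ u_\sigma(c)\le0&\text{for }\pat C.\end{cases}
\end{equation}
Also, $x\le\xi$ at the end of a $\pat C$ phase, since $(Ep)'\ge0$ there.

\medskip\noindent{\bf Step light: }
The growth terms $f(x)$ of \cite{GAMB,GAB} are obtained by setting $\mu(\bar Ie^{-x})=f'(x)$. The light word is $\pat{CSM}$ if $u_\sigma<D$ and $\pat{CMM}$ if $u_\sigma>D$. The pattern $\pat{SM}$ is impossible, because $x$ cannot climb back to $\xi$ after the night while $u=D>u_\sigma$. The pattern $\pat{CS}$ is impossible, because $q$ would have a positive increase over the closed phase and equal $\xi$ at both its ends. There remain $\pat M$, $\pat{CM}$ and $\pat{CSM}$, the three known patterns.

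\subsubsection{Sinusoidal light}

\begin{lemma}\label{word}
If $\mu$ is concave and strictly increasing and the light is sinusoidal, the light word is $\pat{CSM}$ or $\pat{CSMSM}$. A second $\pat S$ window can only lie in the afternoon. The function $\xi$ is concave on $P\cap(0,\bar T)$, and $u_\sigma$ is increasing in the morning.
\end{lemma}

\begin{proof}
Let $m=\bar I(1+\cos\theta)/(1-\cos\theta)\ge0$. By (\ref{light}), $\dot I^2=\omega^2(\bar I-I)(I+m)$ in daylight. Hence $|\dot\xi|=V(I)$ on $P$, where
\[
V(\ell)=\frac{\omega\sqrt{(\bar I-\ell)(\ell+m)}}{\ell},\qquad
W(\ell):=-\ell V'(\ell)=\frac{\omega\,n(\ell)}{2\ell\sqrt{(\bar I-\ell)(\ell+m)}},
\]
and $n(\ell)=2\bar Im+(\bar I-m)\ell$. On $(0,\bar I)$ we have $n>0$ and $\ell|n'|\le n$, so
\[
(\ln W)''=\frac1{\ell^2}-\frac{n'^2}{n^2}+\frac1{2(\bar I-\ell)^2}+\frac1{2(\ell+m)^2}>0 .
\]
Thus $W$ is positive and strictly convex. In particular $V$ decreases and $\xi$ is concave.

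In the morning, $u_\sigma=\Phi(\xi)/\xi-V/\xi$ increases strictly from $-\infty$ to a positive value. The morning therefore reads $\pat{CS}$ or $\pat{CSM}$.

In the afternoon, $u_\sigma>0$. As a function of the light level $\ell\in[I_c,\bar I]$, the quantity $G=(u_\sigma-D)\xi=\Phi(\xi)+V-D\xi$ satisfies
\[
G(I_c)=V(I_c)>0,\qquad \ell G'(\ell)=\mu(\ell)-r-D-W(\ell).
\]
The last expression is strictly concave. So $G$ strictly decreases, increases and decreases again, some of these parts being possibly empty. Apart from finitely many zeros, its signs form an initial segment of $+,-,+,-$. Since the light falls with time, the afternoon reads $\pat M$, $\pat{SM}$, $\pat{MSM}$ or $\pat{SMSM}$. If the morning ends with $\pat M$, then $u_\sigma>D$ at noon and the afternoon begins with $\pat M$. Joining the two halves gives the result.
\end{proof}

We denote by $t_0$ the end of the $\pat C$ window, where $\dot\xi=\Phi(\xi)$.

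\begin{theorem}\label{main}
Let $\mu$ be continuous, concave and strictly increasing with $\mu(0)=0$, let the light be sinusoidal, and assume (\ref{viable}). Then (\ref{OCP}) has a unique solution. Its pattern is one of
\begin{equation}\label{nine}
\pat M,\quad \pat{SM},\quad \pat{CM},\quad \pat{CS},\quad \pat{CSM},\quad \pat{CMS},\quad \pat{CSMS},\quad \pat{CMSM},\quad \pat{CSMSM},
\end{equation}
or $\pat{SMSM}$. The pattern $\pat{SMSM}$ is impossible if $\bar T\le 2T/3$.
\end{theorem}

\begin{proof}
Condition (\ref{viable}) gives $\mu(\bar I)>r$, so (H) holds. Uniqueness is Lemma~\ref{unique}. By Proposition~\ref{subword} and Lemma~\ref{word}, the pattern is a cyclic subword of $\pat{CSMSM}$ in which neighbouring letters differ. The word $\pat C$ yields no harvest, and the word $\pat S$ is excluded by $\xi(0)=0$. The other ten are those listed.

Suppose that the pattern is $\pat{SMSM}$ and that $T-\bar T\ge\bar T/2$. The two singular phases lie in the closures of the two $\pat S$ windows. Let $t_1\ge t_0$ be the beginning of the first, let $s>\bar T/2$ be the end of the second, and put $\bar\xi=\xi(s)$. Then $u=D$ on $[s,t_1+T]$, and $u_\sigma(s)\le D$ gives $\Phi(\bar\xi)<D\bar\xi$.

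On $[s,\bar T]$ we have $F(t,\bar\xi)\le\Phi(\bar\xi)<D\bar\xi$, so $x\le\bar\xi$. Therefore $x(0)\le\bar\xi e^{-D(T-\bar T)}$. On $P\cap(0,t_1)$, the function $Aw$ increases to $0$, so $x\ge\xi$ on $[0,t_1]$.

Let $t'=\min(t_0,\bar T-s)$. On $[0,t']$ we have $\xi\le\bar\xi$, hence $F(t,x)\le\Phi(\xi)\le D\xi\le Dx$. So $x$ does not increase there, and
\[
\xi(t')\le x(t')\le\bar\xi e^{-D(T-\bar T)} .
\]
As $\xi(\bar T-s)=\bar\xi$, this forces $t'=t_0$. It follows that
\[
\bar\xi-\xi(t_0)>D\xi(t_0)(T-\bar T)\ge\Phi(\xi(t_0))\,\frac{\bar T}2=\dot\xi(t_0)\,\frac{\bar T}2 .
\]
This contradicts the concavity of $\xi$ on $[t_0,\bar T-s]$, an interval shorter than $\bar T/2$.
\end{proof}

The longest pattern consists of the following phases, and all the others are obtained by omitting some of them:
\begin{itemize}
\item a closed reactor, while the target $\xi$ overtakes the biomass;
\item tracking of the compensation condition;
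\item maximal harvesting, when growth outruns the pump;
\item tracking of the compensation condition in the afternoon;
\item maximal harvesting, when the target falls faster than the pump can follow.
\end{itemize}

\subsubsection{Photoinhibition}

If strong light inhibits growth, $F$ is no longer concave in $x$, but Proposition~\ref{subword} still applies.

\begin{proposition}\label{haldane}
Let $\mu(\ell)=\nu\ell/(K+\ell+\ell^2/K_i)$ with positive constants and $\mu(\bar I)>r$. Let the light be (\ref{light}) with $\theta=\pi$, and assume (\ref{viable}). Then the pattern of every optimal control is a subword of $\pat{CSMSMSM}$.
\end{proposition}

\begin{proof}
The function $\mu$ is unimodal, so (H) holds. Rescale time so that $I=\bar I\sin^2t$ on $[0,\pi]$. The function $\Phi(\xi)-\dot\xi$ increases from a negative value in the morning and is positive in the afternoon, so there is a single $\pat C$ window. The analytic function $G(t)=\Phi(\xi)-D\xi-\dot\xi$ is negative at the beginning of $P\cap(0,\pi)$ and positive at its end. We must show that it changes sign at most five times. Otherwise it has six critical points $t_1<\dots<t_6$, with $G(t_1)>0$.

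Put $\rho=r+D$, $z=\cot t$ and $v=1+z^2$. Then $\mu(I)=\nu_1v/Q(v)$, where $\nu_1>0$ and $Q$ is a monic quadratic with positive coefficients. We find
\[
\tfrac12Q(v)\,\dot G=vQ(v)+zQ(v)\big(\mu(I)-\rho\big)=:R(z).
\]
This is a monic sextic, whose roots are therefore the $\cot t_k$. Its even coefficients are positive, and its odd part is $zQ(v)(\mu(I)-\rho)=-\rho z^5+c_3z^3+c_1z$. At each root, $\mu(I)+2/\sin2t=\rho$.

The roots add up to $\rho>0$, so $t_1<\pi/2$ and $\mu(I(t_1))<\rho$. On the other hand, $G(t_1)>0$ gives $\Phi(\xi)>D\xi$ at $t_1$, so $\mu>\rho$ at some lower light level. Hence $\mu$ is decreasing and below $\rho$ on $[I(t_1),\bar I]$, and $c_1<0<c_3$. By Descartes' rule of signs, $R$ has four positive and two negative roots.

At $t_5$ and $t_6$ we have $\mu(I)>\rho$, so $t_5,t_6>\pi-t_1$. The function $\mu(I)+2/\sin2t$ is strictly decreasing for $t_1\le t\le\pi/4$, so $t_2>\pi/4$. Consequently
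\[
\frac{5\pi}2<(t_1+t_5)+(t_2+t_6)+t_3+t_4<4\pi .
\]
However, $R(\mathrm i)=-\mathrm i\rho Q(0)$ and $\arg(\mathrm i-\cot t_k)=\pi-t_k$. Hence $\sum t_k\equiv\pi/2\pmod{2\pi}$, a contradiction.
\end{proof}

\section{Bifurcation analysis}

We now show that Theorem~\ref{main} is sharp.

\begin{theorem}\label{sharp}
For the Monod law and the light $I(t)=(\max\{\sin t,0\})^2$, each of the nine patterns (\ref{nine}) is optimal for some values of $\nu,K,r,D$. For the Monod law and $I(t)=\sin^2t$, with $\bar T=T=\pi$, the pattern $\pat{SMSM}$ is optimal for some values of these parameters.
\end{theorem}

The proof goes through three families of parameters indexed by a large number $N$. All statements are meant for $N$ large enough, and (\ref{viable}) then holds in each family.

In the first two families, $T=2\pi$, $\bar T=\pi$, $\nu=N$ and $K=1$. Then $I_c=r/(N-r)$, $\dot\xi=2\cot t$ on $P$, and
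\begin{equation}\label{bounds}
e^xf_x\ \text{ and }\ \frac f{1-e^{-x}}\ \text{ lie in }\Big[\frac{NI}{1+I},NI\Big],\qquad
\frac{NI}4-r\le\Phi(\xi)\le NI\xi .
\end{equation}
The lower bound on $\Phi$ comes from $\Phi(\xi)\ge F(t,1)$. Since $r=o(N^{1/3})$ in both families, it gives $t_0=O(N^{-1/3})$.

For $\tau\ge s$ we have $x(\tau)\le x(s)+\int_s^\tau NI$. Hence $\int_s^tf_x\ge\frac12e^{-x(s)}\big(1-\exp(-\int_s^tNI)\big)$, and (\ref{apriori}) yields
\begin{equation}\label{thick}
e^{-x(s)}\le4r\Big(t-s+\frac1D\Big)\qquad\text{if }\lambda(s)\le1\text{ and }\int_s^tNI\ge1 .
\end{equation}

\subsection{Strong growth and respiration}

Let $r=N^\gamma$ and $D=N^\alpha$, with $0<\gamma<1/4$ and $\alpha>\gamma$ fixed. Put
\[
\alpha_1=\frac{1+2\gamma}3,\qquad\alpha_2=\frac{1-\gamma}2 .
\]
Both numbers lie in $(1/3,1/2)$, and they cross at $\gamma=1/7$. We prove the following diagram, in which every region is nonempty.
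\[
\begin{array}{l|l}
\text{Region}&\text{Pattern}\\\hline
\gamma<\alpha<1/3&\pat{CM}\\
1/3<\alpha<\min(\alpha_1,\alpha_2)&\pat{CMSM}\\
\alpha_1<\alpha<\alpha_2\quad(\gamma<1/7)&\pat{CSMSM}\\
\alpha_2<\alpha<\alpha_1\quad(\gamma>1/7)&\pat{CMS}\\
\max(\alpha_1,\alpha_2)<\alpha<1&\pat{CSMS}\\
\alpha>1&\pat{CS}
\end{array}
\]
Here $\xi\le\ln N$ and $x\le N/r\le N$. Let $\delta=2N^{-1/3}$. Taking $t=s+\delta$ in (\ref{thick}) shows that
\begin{equation}\label{large}
x(s)\to\infty\quad\text{uniformly over the }s\in[0,\pi-\delta]\text{ with }\lambda(s)\le1 .
\end{equation}

\medskip\noindent{\bf The opening time: }
We have $x(0)\le Ne^{-\pi r}\to0$, so $\lambda(0)>1$ by (\ref{large}). As there is a single $\pat C$ window, $\{\lambda>1\}$ has a single component per period. We write it as $(a-2\pi,b)$ with $0<b<a<2\pi$. Since $x(b)\le\xi(b)$, we have $b\in P$.

If $b>t_0$, then $Aw$ decreases on $[t_0,b]$, so $x\le\xi\le\ln N$ there. Integrating (\ref{model}) gives $\int_{t_0}^bf\le(1+\pi r)\ln N$. By (\ref{adj}), $F_x$ has zero integral over the closed phase, so $\int_{t_0}^bf_x\le2\pi r$. Since $f+f_x\ge NI/2$, we obtain $Nb^3=O(r\ln N)$. This also holds if $b\le t_0$.

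Now $x(b)\to\infty$ by (\ref{large}), and $\dot x\le Nt^2x$ gives $Nb^3/3\ge\pi r-\ln N$. Hence
\begin{equation}\label{b}
b=N^{(\gamma-1)/3+o(1)} .
\end{equation}

\medskip\noindent{\bf The closing time: }
On $[0,b]$,
\[
\frac d{dt}\ln\big(\lambda(1-e^{-x})\big)=\Big(\frac f{e^x-1}-f_x\Big)+r\Big(1-\frac x{e^x-1}\Big).
\]
By (\ref{bounds}), the right side is at most $NI^2+r$ in absolute value. Its integral is $O(Nb^5+rb)$, which tends to $0$ because $\gamma<1/4$. Since $\lambda(b)=1$, $x(b)\to\infty$ and $x(0)\to0$, we get
\begin{equation}\label{q}
q(2\pi)=q(0)\to1 .
\end{equation}
By (\ref{ident}), $q$ is nondecreasing during the closed phase. So $x(a)=q(a)\le2$, and $a>\pi-\delta$ by (\ref{large}).

\medskip\noindent{\bf Singular phases: }
Let $\alpha>1/3$ and $\sigma=\frac12\min(1,\sqrt{D/N})$. Then $\sigma/\delta\to\infty$, and $D\sigma$ exceeds a positive power of $N$. On $J_1=[\sigma/2,\sigma]$ and $J_2=[\pi-\sigma,\pi-\sigma/2]$ we have $NI\le D/4$. If $u=D$ throughout one of these intervals, then at its right end $\lambda\le1$ and $x\le\frac14+Ne^{-D\sigma/2}$, contrary to (\ref{large}).

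We have $J_2\subset[b,a]$, so $J_2$ meets a singular phase. If $\alpha>\alpha_1$, then $J_1\subset[b,a]$ by (\ref{b}), and $J_1$ meets a singular phase too.

\medskip\noindent{\bf Maximal phases: }
On $[b,a]$, we have $u=D$ outside $P$ and wherever $u_\sigma>D$. By (\ref{bounds}), the latter holds at every $t\in P$ with
\[
NI/4-r-2\cot t>D\ln N .
\]
If $\alpha<1$, this is satisfied at noon. If $\alpha<\alpha_1$, it is satisfied at $b$ by (\ref{b}), and then $u_\sigma>D$ on $[b,\pi/2]$ by Lemma~\ref{word}. In the afternoon the left side is at least a positive constant times $N^{1/3}$. So if $\alpha<1/3$, then $u=D$ on all of $[b,a]$ and the pattern is $\pat{CM}$.

\medskip\noindent{\bf The phase before closing: }
Suppose that this phase is singular. Then $\xi(a)=x(a)\le2$, so $\pi-a=O(I_c^{1/2})$. Hence $D\ge u_\sigma(a)\ge|\cot a|$, which is at least a positive constant times $N^{\alpha_2}$. For $\alpha<\alpha_2$, the closed phase is therefore preceded by $\pat M$.

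Now let $\alpha>\alpha_2$. We claim that no $\pat M$ phase has a crossing time $c\in(0,\pi)$ with $NI(c)\le D/4$. Indeed, (\ref{cross}) and (\ref{bounds}) would give $-2\cot c\ge\frac34D\xi(c)$. Thus $c>\pi/2$, and since $|\cot c|\le I_c^{-1/2}$ we would have $q(c)\le\xi(c)=O(N^{\alpha_2-\alpha})\to0$. It follows that $\pi-c=O(I_c^{1/2})$ and $\int_c^{2\pi}NI=O(NI_c^{3/2})\to0$. But $\dot q\le NIq$ by (\ref{ident}), so $q(2\pi)\to0$, contrary to (\ref{q}).

If $\alpha>1$, the claim excludes every $\pat M$ phase, and the pattern is $\pat{CS}$. If $\alpha_2<\alpha<1$, it excludes an $\pat M$ phase between the singular phase meeting $J_2$ and the closing time.

\medskip\noindent{\bf The four middle regions: }
For $1/3<\alpha<1$ we have found, in this order, a closed phase, an $\pat M$ phase at noon and a singular phase. By Theorem~\ref{main}, the pattern is $\pat{C(S)MS(M)}$, where the letters in parentheses are optional. The first is present if $\alpha>\alpha_1$ and absent if $\alpha<\alpha_1$. The second is present if $\alpha<\alpha_2$ and absent if $\alpha>\alpha_2$. This proves the diagram.

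\subsection{Weak respiration}

Let $r=e^{-N}$, keep $D$ fixed, and put $y=x/N$. We have $\xi\le N+\ln N$. By (\ref{thick}) with $t=s+2\pi$, we have $x\ge N-O(1)$ wherever $\lambda\le1$. A closed phase begins with $\lambda=1$, ends with $x\le\xi$, and satisfies $\dot x\ge-rx$. Hence $y=1+o(1)$ on closed and singular phases, and $y\ge1-o(1)$ everywhere. On $\pat M$ phases $\dot y\le1-Dy$, so $y$ is bounded. Uniformly in time, we then have
\begin{equation}\label{limit}
\dot y=\beta(t)-uy+o(1),\qquad \beta=\ln(1+I)\in\big[\tfrac23I,I\big].
\end{equation}
Let $Y_D(t)=\int_0^\infty e^{-Ds}\beta(t-s)\,ds$ be the periodic solution of $\dot Y=\beta-DY$. Then $y\ge Y_D-o(1)$, and $y=Y_D+o(1)$ if $u\equiv D$. As $D$ grows, $\min Y_D$ decreases continuously and strictly from $\infty$ to $0$. It equals $1$ for a single value $D^*$.

\medskip\noindent{\bf Pattern $\pat M$: }
If $D<D^*$, then $y$ stays away from $1$, so $u\equiv D$.

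\medskip\noindent{\bf Pattern $\pat{SM}$: }
Since $\dot Y_{D^*}(0)<0$, we can fix $D$ slightly above $D^*$ with $\min Y_D<1<Y_D(0)$. The first inequality excludes $u\equiv D$. The second excludes a closed phase, whose crossing time would satisfy $0<c\le t_0\to0$ and $y(c)\to1$. The only pattern left in (\ref{nine}) is $\pat{SM}$.

\medskip\noindent{\bf Pattern $\pat{CSM}$: }
Take $D=1/3$. By (\ref{limit}), $\int_0^{2\pi}uy\le\pi/2+o(1)$. Without a closed phase, the night alone would contribute at least $e^{\pi/3}-1-o(1)>1.8$. So a closed phase exists. It contains a crossing time that tends to $0$, and the integral of $\beta$ over it is $o(1)$. It therefore lies in $[-\pi-o(1),o(1)]$.

On $[0,\pi/6]$ we have $\beta\le1/4$. If $u=D$ from the opening time until $\pi/6$, then $y(\pi/6)$ would stay below a constant smaller than $1$, which is impossible. So a singular phase exists.

Finally, $\dot y\ge-\frac13\cos2t-\frac13(y-1)-o(1)$ in daylight. For $t\in[\pi/4,\pi]$ this gives
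\[
e^{t/3}(y(t)-1)\ge-\frac13\int_{\pi/4}^te^{s/3}\cos2s\,ds-o(1).
\]
The main term increases until $3\pi/4$ and then decreases to $(6e^{\pi/12}-e^{\pi/3})/37>0$. Hence $u=D$ throughout the afternoon, and a second $\pat S$ window cannot be used. By Proposition~\ref{subword} and Lemma~\ref{word}, the pattern is $\pat{CSM}$.

\subsection{A day without night}

Let $T=\bar T=\pi$, $I=\sin^2t$, and
\[
r=\frac{N(N-1)}{2\ln2},\qquad \nu=2r,\qquad K=e^{-N},\qquad D=r-N .
\]
Then $I_c=K$, and $x\le2N+2$ because $f\le2r(N+1)$. On $P$,
\[
\xi=N+\ln I,\qquad F_x=r\tanh\frac w2,\qquad \Phi(\xi)=r\xi-2r\ln2+2r\ln(1+e^{-\xi}).
\]

\medskip\noindent{\bf No closed phase: }
Let $X=N-2\ln r$, which tends to infinity. For $x\le X$,
\[
F(t,x)-Dx=Nx-2r\ln\frac{Ke^x+I}{K+I}\ge Nx-\eta(t),\qquad \eta=2r\ln\Big(1+\frac1{r^2\sin^2t}\Big).
\]
From $\sin t\ge2t/\pi$ on $[0,\pi/2]$ and $\int_0^\infty\ln(1+h^2/t^2)\,dt=\pi h$, we get $\int_0^\pi\eta\le2\pi^2<20$. If $x\le X$ held at all times, then, as $F/x$ decreases in $x$,
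\[
0=\int_0^\pi\frac{\dot x}x\ge\int_0^\pi\Big(\frac{F(t,X)}X-D\Big)\ge\pi N-\frac{20}X>0 .
\]
So $x$ exceeds $X$ at some time in each period. Below $X$ we have $\dot x\ge-\eta$, hence $x\ge X-20$ always.

At any time with $x=\xi$, it follows that $|\sin t|\ge e^{-10}/r$, so $|\dot\xi|\le2e^{10}r$, whereas $\Phi(\xi)\ge r(X-22)$. Thus $u_\sigma>0$ there. By (\ref{cross}) there is no closed phase, and $\lambda\le1$ everywhere.

\medskip\noindent{\bf Two singular phases: }
On compact subsets of $(0,\pi)$,
\[
(u_\sigma-D)\xi=N(1+\ln I)+O(1).
\]
So $u_\sigma>D$ at noon, while $(D-u_\sigma)\xi\ge N/3$ on $[\pi/12,\pi/6]$ and on $[5\pi/6,11\pi/12]$. Suppose that $u=D$ throughout one of these two intervals. Since $F\le\Phi(\xi)$, we have $\dot w\ge N/3-Dw$ there, and $w\ge-2N-2$. On the second half of the interval, $w\ge N/(4D)$, so
\[
F_x\ge r\tanh\frac N{8D}\sim\frac N8 .
\]
This contradicts (\ref{apriori}), because $r/D\to1$. Both intervals therefore meet singular phases. These phases are distinct, being separated by noon and by $t=0\notin P$. By Theorem~\ref{main}, the pattern is $\pat{SMSM}$. This completes the proof of Theorem~\ref{sharp}.

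\section{Conclusions}

For a viable, nutrient-replete culture with a concave, strictly increasing light response, sinusoidal daylight leads to a unique optimal control. It has at most one closed phase, two singular phases and two phases of maximal harvesting. With the Monod law and the squared-sine light of \cite{GAMB}, exactly nine patterns occur, against three with step light.

The parameters of Section 4 were chosen to prove that each pattern occurs, and are not fitted to a strain. We have not located the boundaries between patterns at moderate parameter values. With photoinhibition we have only proved an upper bound on the pattern, and we claim neither its sharpness nor uniqueness.

\end{document}
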